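# The Stability Cost of Adaptive Convergence for Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Jin and Yu (2018) showed that the uniform stability and the optimization error of an algorithm cannot both be smaller than the minimax statistical error. For strongly convex losses that error has order $1/n$. So does the stability of the standard gradient methods, and the trade-off leaves the linear convergence rate undetermined.

We show that a much stronger trade-off holds for algorithms that speed up on well-conditioned samples. For quadratic losses with condition number at most $\kappa$, we determine the best stability exponent that a deterministic first order algorithm can combine with a given rate on samples of smaller condition number. In particular, an $O(1/n)$-stable algorithm has error $e^{-O(T/\sqrt\kappa)}$ at best, even on samples with condition number 4. We then prove that the worst-case stability of the conjugate gradient method is $\Theta(n^{-\gamma(\kappa)})$, where

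$$\gamma(\kappa)=\inf_{u>0}\ \frac1u\operatorname{arsinh}\frac{\cosh u}{\sqrt{\kappa-1}} .$$

This exponent equals 1 exactly when $\kappa\le2$, and it is about $1.509/\sqrt\kappa$ for large $\kappa$. No deterministic first order algorithm that adapts optimally to the condition number has a better exponent. The expected generalization error of conjugate gradients can be as large as $n^{-(1+\gamma(\kappa))/2}$.

## 1 Introduction

The excess risk of an iterative learning algorithm is at most its optimization error plus its uniform stability. Chen, Jin and Yu (2018) combined this fact with minimax lower bounds to show that speed and stability compete. For convex smooth losses, their argument recovers the convergence rate of gradient descent (GD) from its stability alone.

For strongly convex losses the argument is much weaker. The minimax risk has order $1/n$. Their stability bounds for GD, and for Nesterov's method (NAG) on quadratics, have the same order with a larger constant. The resulting convergence lower bounds therefore carry a negative offset, as the authors point out. Chebyshev iteration in fact has both the optimal worst-case rate on quadratics and $O(1/n)$ stability. One might conclude that strong convexity makes speed free.

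These methods are tuned to the worst-case smoothness constant, and they are equally slow on well-conditioned samples. Line searches, quasi-Newton updates and the conjugate gradient method (CG) are used because they do better on such samples. Can an algorithm gain in this way and remain $O(1/n)$-stable? If it cannot, how much stability must it lose, and does CG lose more than necessary?

We answer these questions for quadratic losses. First, we replace the minimax risk in the trade-off by the value of a polynomial extremal problem, which can exceed $1/n$ by a power of $n$. This gives the exact curve relating convergence rate and stability exponent, together with a convergence lower bound that has no offset. Second, we find the stability of CG up to constant factors. Its exponent is the best one permitted by the trade-off. All the lower bounds carry over to general strongly convex smooth losses, since that class contains the quadratics.

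### 1.1 Related work

**Algorithmic stability.** Uniform stability is due to Bousquet and Elisseeff (2002). Under strong convexity, $O(1/n)$ bounds are known for empirical risk minimization (Shalev-Shwartz et al., 2010) and for gradient methods (Hardt et al., 2016; Chen et al., 2018). Attia and Koren (2021) showed that NAG can be exponentially unstable on non-quadratic convex losses. They later obtained a stable method with nearly the optimal worst-case rate (Attia and Koren, 2022). Recent work treats on-average stability of momentum methods (Lei et al., 2026) and minimax estimation under stability constraints (Chakraborty et al., 2026). We know of no earlier lower bound larger than order $1/n$ that applies to all sufficiently fast algorithms on strongly convex losses.

**Lower bounds on convergence rate.** Reducing first order methods on quadratics to polynomials is classical (Nemirovski, 1992). So is the use of potential theory for the resulting extremal problems (Driscoll et al., 1998). We adapt the resisting rotations used by Carmon et al. (2020), among others. Our version hides two instances at once while keeping them neighbors.

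**Sensitivity of conjugate gradients.** It is well known that small perturbations can delay CG (Greenbaum, 1989), and that its filters can inflate individual eigencomponents (Butler and Denham, 2000). Musco et al. (2018) prove polynomial lower bounds for slightly perturbed spectra, which is the closest idea to our lower bound. Carpraux et al. (1996) and Gratton et al. (2014) study local condition numbers. Chen and Trogdon (2024) prove forward stability of the Lanczos process for regular spectral distributions. We borrow from this literature the use of associated polynomials to solve perturbed recurrences. To our knowledge, the worst-case modulus of continuity of CG had not been determined.

### 1.2 Organization of the paper

Section 2 fixes the setting. Section 3 states the trade-off and its consequence for convergence lower bounds. Section 4 treats CG, and Section 5 discusses the scope of the results. The proofs are in Appendices A and B.

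## 2 Preliminaries

### 2.1 Quadratic losses and first order algorithms

We normalize the strong convexity constant to 1. For $\kappa>1$, let $\mathcal L_\kappa$ be the set of data points $z=(A_z,b_z)$ with $I\preceq A_z\preceq\kappa I$ and $\|b_z\|\le1$, in any dimension $d$. The loss is

$$l(\theta;z)=\tfrac12\theta^\top A_z\theta-b_z^\top\theta .$$

A sample $S$ of size $n$ has average $(A_S,b_S)$ and empirical risk $R_S=l(\cdot\,;(A_S,b_S))$. Its minimizer $\tilde\theta_S=A_S^{-1}b_S$ lies in the unit ball.

An *algorithm* queries the value and gradient of $R_S$ at $T$ adaptively chosen points and then outputs $\hat\theta_{S,T}$. It is deterministic and measurable, and it may depend on $T$, $n$, $d$ and all class parameters. Its queries need not lie in the span of earlier gradients.

We write $\mathcal K_T(A,b)=\operatorname{span}(b,Ab,\dots,A^{T-1}b)$. Let $\mathcal P_T$ be the set of real polynomials $p$ of degree at most $T$ with $p(0)=1$, and let $\|p\|_E=\sup_E|p|$. Constants $C$, and those implicit in $\gtrsim$ and $\asymp$, never depend on $T$, $n$ or $d$.

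### 2.2 Algorithmic stability and convergence rate

**Definition 1.** The *uniform stability* $\mathcal E_{\rm stab}(T,n,\kappa)$ is the supremum of $|l(\hat\theta_{S,T};z)-l(\hat\theta_{S',T};z)|$ over all dimensions, all $z\in\mathcal L_\kappa$, and all samples $S,S'$ from $\mathcal L_\kappa$ that differ in one point.

Taking $z=(I,\pm v)$ for a unit vector $v$ gives the first inequality in

$$\|\theta-\theta'\|\le\sup_z|l(\theta;z)-l(\theta';z)|\le\big(1+\kappa\max\{\|\theta\|,\|\theta'\|\}\big)\|\theta-\theta'\|. \tag{1}$$

**Definition 2.** The *optimization error* $\mathcal E_{\rm opt}(T,n,a)$ is the supremum of $R_S(\hat\theta_{S,T})-R_S(\tilde\theta_S)$ over samples from $\mathcal L_a$. An algorithm has *rate $\rho$ on $\mathcal L_a$* if $\sup_n\mathcal E_{\rm opt}(T,n,a)\le e^{-(2\rho-o(1))T}$ as $T\to\infty$.

Our lower bounds use $\mathcal E_{\rm opt}$ only on samples made of $n$ copies of one point. They therefore also hold for the expected optimization error used by Chen et al. (2018).

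The best possible rate on $\mathcal L_a$ is the classical Chebyshev rate

$$\rho_a=\log\frac{\sqrt a+1}{\sqrt a-1}=2\operatorname{arsinh}\frac1{\sqrt{a-1}} .$$

## 3 Trade-off between stability and adaptive convergence rate

Fix $1<a<\kappa$. We measure stability on the whole class $\mathcal L_\kappa$ and convergence on the easier class $\mathcal L_a$. The algorithm may know $a$, but it is not told whether the sample comes from $\mathcal L_a$.

### 3.1 Trade-off at a fixed iteration

Define

$$m_T(n)=\min_{p\in\mathcal P_T}\max\Big\{\|p\|_{[1,a]},\ \tfrac1n\|p\|_{[1,\kappa]}\Big\}.$$

**Theorem 3.** *For all $T\ge1$ and $n\ge2$, every algorithm satisfies*

$$\mathcal E_{\rm stab}(T,n,\kappa)+\sqrt{2\,\mathcal E_{\rm opt}(T,n,a)}\ \ge\ \max\Big\{\frac{m_T(n)}{2\kappa},\ \frac2n\Big\}.$$

*There is an algorithm for which the left side is at most $C\,(T^4m_T(n)+1/n)$.*

The proof, in Appendix A.1, uses three samples. The first is well conditioned. The second has additional large eigenvalues that the algorithm never sees, so it is solved just as quickly. The third differs from the second in one point, which exposes those eigenvalues and slows down every algorithm. A fast algorithm must therefore give distant outputs on the last two samples.

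### 3.2 The exact trade-off curve

For $c\in[a,\kappa]$ set

$$G(c)=\int_0^1\!\sqrt{\frac{c-x}{(1-x)(a-x)(\kappa-x)}}\,dx,\qquad H(c)=\int_a^c\!\sqrt{\frac{c-x}{(x-1)(x-a)(\kappa-x)}}\,dx .$$

Both functions are continuous and strictly increasing, with $G(a)=\rho_\kappa$ and $G(\kappa)=\rho_a$. Thus $G(c)$ runs through all rates between the worst-case rate and the fully adapted one.

**Theorem 4.** *Fix $c\in(a,\kappa]$ and let $\Gamma=\min\{1,G(c)/H(c)\}$. Every algorithm with rate $G(c)$ on $\mathcal L_a$ satisfies*

$$\sup_T\mathcal E_{\rm stab}(T,n,\kappa)\ge n^{-\Gamma-o(1)}\qquad(n\to\infty).$$

*Conversely, there is an algorithm with rate $G(c)$ on $\mathcal L_a$, rate $\rho_\kappa$ on $\mathcal L_\kappa$, and $\sup_T\mathcal E_{\rm stab}(T,n,\kappa)\le n^{-\Gamma+o(1)}$.*

The proof is in Appendix A.2. Even a modest speedup is costly. With $\rho=G(c)$, we show in Appendix A.3 that

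$$\frac{G(c)}{H(c)}\le\frac{4}{\pi\sqrt{a-1}\,\big(1-\rho_\kappa^2/\rho^2\big)}. \tag{2}$$

Improving on the worst-case rate by any fixed factor thus reduces the stability exponent to $O(1/\sqrt a)$.

### 3.3 Consequences for the convergence lower bound

**Corollary 5.** *Let $3\le a<\kappa$. Suppose that $\mathcal E_{\rm stab}(T,n,\kappa)\le s(T)/n$ for all $T$ and $n$, where $s(T)=e^{o(T)}$. Then any rate $\rho$ that the algorithm has on $\mathcal L_a$ satisfies*

$$\rho\le\Big(1-\frac4{\pi\sqrt{a-1}}\Big)^{-1/2}\rho_\kappa .$$

For $a=4$ the factor is less than 2, and it tends to 1 as $a$ grows. Stability therefore implies a lower bound of the form $e^{-O(T/\sqrt\kappa)}$, along infinitely many $T$, with no offset. It holds on samples where the classical oracle bound is only $e^{-O(T)}$.

## 4 Stability of the conjugate gradient method and its implications

CG (Hestenes and Stiefel, 1952), started at zero and run in exact arithmetic, outputs

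$$\theta_T(A,b)=\operatorname*{argmin}_{\theta\in\mathcal K_T(A,b)}\ \tfrac12\theta^\top A\theta-b^\top\theta$$

with $(A,b)=(A_S,b_S)$. This takes $T+1$ queries. The extra query affects neither rates nor suprema over $T$. CG has rate $\rho_a$ on $\mathcal L_a$ for every $a$.

### 4.1 Uniform stability

Write $a=1+(\kappa-1)/\cosh^2u$ with $u>0$. At the endpoint $c=\kappa$ the two integrals are elementary:

$$h_a:=H(\kappa)=2u,\qquad \rho_a=2\operatorname{arsinh}\frac{\cosh u}{\sqrt{\kappa-1}} .$$

The exponent in the abstract is therefore $\gamma=\gamma(\kappa)=\inf_a\rho_a/h_a$.

The ratio $\rho_a/h_a$ tends to infinity as $u\to0$ and to 1 as $u\to\infty$. For $\kappa\le2$ it always exceeds 1, so $\gamma=1$. For $\kappa>2$ it is below 1 for large $u$. The infimum is then attained, and differentiating at a minimizer gives

$$\gamma=\frac{\rho_a}{h_a}=\frac{\tanh u}{\sqrt a}<1. \tag{3}$$

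Clearly $\gamma\le c_0/\sqrt{\kappa-1}$, where $c_0=\min_u(\cosh u)/u=1.5088\ldots$. Equation (3) gives $\sinh^2u=\gamma^2\kappa/(1-\gamma^2)$. The minimizer thus stays bounded as $\kappa\to\infty$, and $\gamma\sqrt\kappa\to c_0$. Numerically, $\gamma(10)\approx0.475$ and $\gamma(100)\approx0.151$.

**Theorem 6.** *Fix $\kappa>1$. For all $T$ and all $(A,b),(A',b')\in\mathcal L_\kappa$ of the same dimension,*

$$\|\theta_T(A,b)-\theta_T(A',b')\|\le C\big(\|A-A'\|+\|b-b'\|\big)^{\gamma}. \tag{4}$$

*The exponent is sharp, and*

$$\sup_T\mathcal E^{\rm CG}_{\rm stab}(T,n,\kappa)\asymp n^{-\gamma}.$$

The lower bound needs only dimension $O(\log n)$ and a Hessian shared by all data points. The upper bound assumes nothing about the distribution of the eigenvalues. The proofs are in Appendices B.1 and B.2.

### 4.2 Consequences for adaptive algorithms and for generalization

Applying Theorem 4 with $c=\kappa$ and optimizing over $a$ shows that CG has the best exponent among algorithms with its rates.

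**Corollary 7.** *If an algorithm has rate $\rho_a$ on $\mathcal L_a$ for every $a\in(1,\kappa)$, then $\sup_T\mathcal E_{\rm stab}(T,n,\kappa)\ge n^{-\gamma-o(1)}$.*

The instability also appears on i.i.d. samples. For a distribution $P$ on $\mathcal L_\kappa$ with population risk $R$, let $\mathcal E_{\rm gen}=\mathbb E_{S\sim P^n}[R(\hat\theta_{S,T})-R_S(\hat\theta_{S,T})]$.

**Theorem 8.** *Let $P$ range over distributions on $\mathcal L_\kappa$ with $\mathbb E\|A_z-\mathbb EA_z\|_F^2\le\kappa^2$. Then*

$$\sup_{T,P}\mathcal E^{\rm CG}_{\rm gen}\asymp n^{-(1+\gamma)/2}.$$

*The lower bound is attained by two-point distributions with a fixed Hessian.*

The proof is in Appendix B.3. GD and NAG have generalization error $O(1/n)$ on this class, whereas the exponent for CG approaches $1/2$ as $\kappa$ grows. Table 1 collects the stability results.

| Method | Rate on $\mathcal L_a$ | $\sup_T\mathcal E_{\rm stab}$ | Source |
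|---|---|---|---|
| GD tuned to $\kappa$ | order $1/\kappa$ | $O(1/n)$ | Chen et al. (2018) |
| NAG tuned to $\kappa$ | order $1/\sqrt\kappa$ | $O(1/n)$ | Chen et al. (2018) |
| Most stable at a given rate | $G(c)$ | $n^{-\Gamma+o(1)}$ | Theorem 4 |
| Any fully adaptive method | $\rho_a$ for all $a$ | $\ge n^{-\gamma-o(1)}$ | Corollary 7 |
| CG | $\rho_a$ for all $a$ | $\Theta(n^{-\gamma})$ | Theorem 6 |

*Table 1: Convergence on $\mathcal L_a$ and uniform stability on $\mathcal L_\kappa$.*

## 5 Discussions

### 5.1 Early stopping

Bounds that increase with $T$ suggest that stopping earlier makes an algorithm more stable. For CG with $\kappa>2$ this can fail. Its worst case occurs after $\Theta(\log n)$ iterations, and linear convergence restores $O(1/n)$ stability once $T\ge(\log n)/\rho_\kappa$. Theorem 8 concerns the gap between test and training error in this intermediate phase. It does not say that CG has a larger excess risk than a slower method.

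### 5.2 Other algorithms and losses

Our lower bounds cover deterministic algorithms with dimension-free guarantees. We have not treated randomized algorithms or access to individual data points. The matching upper bounds use the quadratic structure, so the cost of adaptation may be larger for general strongly convex losses.

## Appendix A. Proofs of the Trade-off Results

### A.1 Proof of Theorem 3

Let $\Sigma$ be the left side of the inequality. By strong convexity, $\|\hat\theta_{S,T}-\tilde\theta_S\|\le\sqrt{2\mathcal E_{\rm opt}}$ for samples from $\mathcal L_a$.

For a unit vector $v$, the constant samples with points $(I,v)$ and $(I,-v)$ have minimizers at distance 2. They are joined by $n$ replacements, so (1) gives

$$n\,\mathcal E_{\rm stab}+2\sqrt{2\mathcal E_{\rm opt}}\ge2 . \tag{5}$$

In particular $\Sigma\ge2/n$.

**A hard spectrum.** Let $w=1$ on $[1,a]$ and $w=1/n$ on $(a,\kappa]$. Polynomials of degree at most $T$ form a finite-dimensional space. Hence a fine enough grid $\lambda_1,\dots,\lambda_k\in(1,\kappa)$ satisfies $\max_iw(\lambda_i)|p(\lambda_i)|\ge0.9\,m_T(n)$ for all $p\in\mathcal P_T$. The minimax theorem then gives a probability vector $\nu$ with

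$$\sum_i\nu_iw(\lambda_i)^2p(\lambda_i)^2\ge(0.9\,m_T(n))^2\qquad\text{for all }p\in\mathcal P_T .$$

Set $A=\operatorname{diag}(\lambda_i)$ and $b'_i=0.9\,w(\lambda_i)\sqrt{\nu_i}$. Obtain $b$ from $b'$ by setting to zero the coordinates with $\lambda_i>a$. Then $\|b-b'\|\le1/n$ and $\|b+n(b'-b)\|=0.9$.

Every $y\in\mathcal K_T(A,b')$ has $b'-Ay=p(A)b'$ for some $p\in\mathcal P_T$. Therefore

$$\|y-A^{-1}b'\|\ge0.81\,m_T(n)/\kappa. \tag{6}$$

**Three samples.** Fix $\lambda_*\in(1,a)$. For a linear isometry $V:\mathbb R^k\to\mathbb R^d$, put

$$z(V,A,b)=\big(\lambda_*I+V(A-\lambda_*I)V^\top,\ Vb\big).$$

The following lemma is proved at the end of this subsection.

**Lemma 9.** *Fix the algorithm, $T$, $n$ and a pair $(A,b)$ in dimension $k$. Let $U:\mathbb R^k\to\mathbb R^d$ be a uniformly random isometry. There is an isometry $V=V(U)$ such that $\|V-U\|\to0$ in probability as $d\to\infty$, with the following property. On a sample with average $z(V,A,b)$, every query and the output $\theta$ satisfy $V^\top\theta\in\mathcal K_T(A,b)$.*

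Apply the lemma to $(A,b)$ and to $(A,b')$ with the same $U$. For any $\epsilon>0$ and large $d$, we obtain isometries $V,V'$ with $\|V-V'\|\le\epsilon$. Let

$$z=z(V,A,b),\qquad z'=z(V',A,b'),\qquad z''=z+n(z'-z).$$

The point $z''$ is within $O(n\kappa\epsilon)$ of $z(V,A,b+n(b'-b))$. The latter lies in the interior of $\mathcal L_\kappa$, with a margin independent of $d$. So $z''\in\mathcal L_\kappa$ for small $\epsilon$. The neighboring samples $S=(z,\dots,z)$ and $S'=(z'',z,\dots,z)$ have averages $z$ and $z'$.

Let $A^0$ be $A$ with its eigenvalues above $a$ replaced by $\lambda_*$. Let $S^0$ consist of $n$ copies of $z(V,A^0,b)\in\mathcal L_a$. Since $A$ and $A^0$ agree on $\mathcal K_T(A,b)$, the algorithm receives the same answers on $S^0$ as on $S$. Both samples have minimizer $VA^{-1}b$. Thus

$$\|\hat\theta_{S,T}-VA^{-1}b\|\le\sqrt{2\mathcal E_{\rm opt}} .$$

Applying (6) to $y=V'^\top\hat\theta_{S',T}$ gives

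$$\|\hat\theta_{S',T}-V'A^{-1}b'\|\ge0.81\,m_T(n)/\kappa .$$

The two minimizers are within $1/n+\epsilon$ of each other. Using (1) and letting $\epsilon\to0$, we get $\Sigma+1/n\ge0.81\,m_T(n)/\kappa$. Since $1/n\le\Sigma/2$, the lower bound follows.

**A matching algorithm.** With $T$ queries one can compute $b_S,A_Sb_S,\dots,A_S^{T-1}b_S$. These vectors determine, for every $p\in\mathcal P_T$, the point

$$\theta^p_S=(I-p(A_S))\tilde\theta_S .$$

On $\mathcal L_a$ it is within $\|p\|_{[1,a]}$ of $\tilde\theta_S$.

Consider the contour at distance $T^{-2}$ from $[1,\kappa]$. On it, Bernstein's growth bound for polynomials gives $|p|\le C\|p\|_{[1,\kappa]}$, and the resolvents have norm at most $T^2$. For neighboring samples, Cauchy's formula and the resolvent identity yield

$$\|\theta_S^p-\theta_{S'}^p\|\le C\big(1+T^4\|p\|_{[1,\kappa]}\big)/n. \tag{7}$$

The Chebyshev polynomial $p^*\in\mathcal P_T$ of $[1,\kappa]$ has norm at most $2e^{-\rho_\kappa T}$. Let $\Pi_{S,T}$ be the projection onto the ball of that radius centered at $\theta^{p^*}_S$. This ball contains $\tilde\theta_S$, and by (7) its center moves by at most $C/n$ between neighbors. Consequently:

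- the projection does not increase the distance to $\tilde\theta_S$;
- it guarantees rate $\rho_\kappa$ on $\mathcal L_\kappa$ and an output of norm at most 5;
- it adds at most $C/n$ to the distance between neighboring outputs.

Output $\Pi_{S,T}\theta^p_S$ for the polynomial $p$ attaining $m_T(n)$. The upper bound follows from (1) and (7). ∎

**Proof of Lemma 9.** Let $\ell=\dim\mathcal K_T(A,b)$. Choose an orthonormal basis $e_1,\dots,e_k$ with $\mathcal K_j(A,b)=\operatorname{span}(e_1,\dots,e_{\min(j,\ell)})$ for $j\le T$.

We construct $v_j=Ve_j$ while running the algorithm. For $j\le\ell$, define $v_j$ just after the $j$th query is posed. Define the remaining vectors, in order, after the output. In each case $v_j$ is the normalized projection of $Ue_j$ onto the orthogonal complement of the earlier $v_i$ and of all points produced so far. If this projection vanishes, take any unit vector in that complement.

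The $j$th query $\theta$ then satisfies $V^\top\theta\in\mathcal K_{j-1}(A,b)$. The gradient there is

$$\lambda_*\theta+V\big[(A-\lambda_*I)V^\top\theta-b\big],$$

and the bracket lies in $\mathcal K_j(A,b)$. So the gradient involves only vectors that are already defined, and the same is true of the value. The construction is therefore consistent. The output is orthogonal to $v_j$ for $j>\ell$, as required.

The subspace removed from $Ue_j$ has dimension at most $T+k$ and is determined by $Ue_1,\dots,Ue_{j-1}$. Given these vectors, $Ue_j$ is uniform on the unit sphere of their orthogonal complement. The removed component thus has expected squared norm at most $(T+k)/(d-k)$, which tends to zero. ∎

### A.2 Proof of Theorem 4

**A potential.** Let $E=[1,a]\cup[c,\kappa]$, and let

$$f(\zeta)=\sqrt{\frac{\zeta-c}{(\zeta-1)(\zeta-a)(\zeta-\kappa)}}$$

be the branch that is analytic off $E$ and asymptotic to $1/\zeta$ at infinity. Its boundary values from above are $-i|f|$ in the interior of $E$. It is negative on $(-\infty,1)$ and positive on $(a,c)$.

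By Cauchy's formula, $f(\zeta)=\int(\zeta-y)^{-1}d\sigma(y)$, where $d\sigma=|f(y)|\,dy/\pi$ on $E$. The behavior at infinity shows that $\sigma$ is a probability measure. The potential $W(\zeta)=\int\log|\zeta-y|\,d\sigma(y)$ is continuous, and its derivative along the real line is $\operatorname{Re}f$. Hence $W$ is constant on each interval of $E$ and increases between them, with

$$W(0)-W(1)=G(c),\qquad W(\kappa)-W(1)=H(c). \tag{8}$$

**Lower bound.** We claim that

$$m_T(n)\ge e^{-G(c)T}\qquad\text{whenever } n\le e^{H(c)T}. \tag{9}$$

Let $p$ attain $m_T(n)$. The function $\log|p|-T(W-W(1))$ is subharmonic off $E$ and bounded above near infinity. By (8) it is at most $\log m_T(n)$ on $E$. The maximum principle at the point 0 gives (9).

Now suppose that an algorithm has rate $G(c)$. Fix $c'\in(a,c)$. Then $\sqrt{\mathcal E_{\rm opt}}=o(e^{-G(c')T})$ uniformly in $n$. Theorem 3 and (9) show that, for large $T$,

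$$\mathcal E_{\rm stab}(T,n,\kappa)\ge\frac{e^{-G(c')T}}{4\kappa}\qquad\text{whenever }2\le n\le e^{H(c')T}. \tag{10}$$

Taking $T=\lceil(\log n)/H(c')\rceil$ gives a bound of order $n^{-G(c')/H(c')}$, and $c'$ may be arbitrarily close to $c$. Inequality (5) at large $T$ also gives $\sup_T\mathcal E_{\rm stab}\ge1/n$. Together these prove the lower bound.

**Upper bound.** Let $p_T\in\mathcal P_T$ have $T$ zeros in $E$ whose empirical distribution converges weakly to $\sigma$. Then, uniformly for $x\in[1,\kappa]$,

$$\tfrac1T\log|p_T(x)|\le W(x)-W(0)+o(1).$$

To see this, bound $\log|x-y|$ above by $\log\max\{|x-y|,\epsilon\}$, pass to the limit in $T$, and apply Dini's theorem as $\epsilon\downarrow0$. Abbreviating $G=G(c)$ and $H=H(c)$, we obtain from (8)

$$\|p_T\|_{[1,a]}\le e^{-(G-o(1))T},\qquad\|p_T\|_{[1,\kappa]}\le e^{(H-G+o(1))T}.$$

Let $T_0=\lceil(\log n)/H\rceil$ and $\epsilon_0=\sup_{T\ge T_0}\|p_T\|_{[1,a]}\le n^{-G/H+o(1)}$. For $T\le T_0$, put $y_T=\theta_S^{p_T}$. For $T>T_0$, let $y_T$ be the projection of $\theta_S^{p_T}$ onto the ball of radius $2\epsilon_0$ around $y_{T_0}$. Output $\Pi_{S,T}y_T$.

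On $\mathcal L_a$ the first projection is inactive, so the rate there is $G$. For $T\le T_0$, inequality (7) bounds the change of $y_T$ between neighbors by $n^{-\Gamma+o(1)}$. For $T>T_0$, the change exceeds that of $y_{T_0}$ by at most $4\epsilon_0$. The three properties of $\Pi_{S,T}$ and (1) finish the proof. ∎

### A.3 Proof of inequality (2) and Corollary 5

On $[0,1]$ we have $(c-x)/(a-x)\le(c-1)/(a-1)$. On $[a,c]$ we have $(x-1)(\kappa-x)\le(c-1)(\kappa-1)$. Hence

$$G(c)\le\rho_\kappa\sqrt{\frac{c-1}{a-1}},\qquad H(c)\ge\frac{\pi(c-a)}{2\sqrt{(c-1)(\kappa-1)}} .$$

Since $\rho_\kappa\le2/\sqrt{\kappa-1}$, the ratio $G(c)/H(c)$ is at most $\frac{4}{\pi\sqrt{a-1}}\cdot\frac{c-1}{c-a}$. The bound on $G$ also gives $\frac{c-a}{c-1}\ge1-\rho_\kappa^2/G(c)^2$. This proves (2).

For the corollary we may assume $\rho>\rho_\kappa$. No rate exceeds $\rho_a$, so $\rho=G(c)$ for some $c\in(a,\kappa]$. Taking $n=\lfloor e^{H(c')T}\rfloor$ in (10) gives $s(T)\gtrsim e^{(H(c')-G(c'))T}$. Since $s$ is subexponential, $H(c')\le G(c')$ for all $c'\in(a,c)$. By continuity $H(c)\le G(c)$, and rearranging (2) gives the claim. ∎

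## Appendix B. Stability Bounds for Conjugate Gradients

We use standard properties of CG. The iterate $\theta_j$ is the $A$-orthogonal projection of $A^{-1}b$ onto $\mathcal K_j$, so $\|\theta_j\|\le1$. The residual $r_j=b-A\theta_j$ is orthogonal to $\mathcal K_j$. It equals $p(A)b$ for a polynomial $p\in\mathcal P_j$ minimizing $\|A^{-1/2}p(A)b\|$. Multiplying the $k$th residual polynomial by a Chebyshev polynomial therefore shows that

$$\|r_j\|\le2\sqrt\kappa\,e^{-\rho_\kappa(j-k)}\|r_k\|\qquad(j\ge k). \tag{11}$$

### B.1 Lower bound in Theorem 6

For $\kappa\le2$, take $A=I$. Then $\theta_1=b_S$, and the stability is at least $2/n$.

For $\kappa>2$, take $a$ as in (3), write $\rho=\rho_a$ and $h=h_a$, and let $T$ be odd. Let $\mu$ be the probability measure on the points

$$\lambda_i=\tfrac{a+1}2-\tfrac{a-1}2\cos(i\pi/T),\qquad 0\le i\le T,$$

with mass $1/(2T)$ at the two endpoints and $1/T$ elsewhere. Let $\chi_j(x)$ be the $j$th Chebyshev polynomial evaluated at $(a+1-2x)/(a-1)$. By discrete cosine orthogonality, $\chi_0,\dots,\chi_T$ are orthogonal in $L^2(\mu)$, with squared norms at least $1/2$. Moreover $\chi_j(0)=\cosh(j\rho)$ and $\chi_j(\kappa)=(-1)^j\cosh(jh)$.

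Set

$$A=\operatorname{diag}(\lambda_0,\dots,\lambda_T,\kappa),\qquad b(s)=\tfrac12\big(\sqrt{\mu(\lambda_0)},\dots,\sqrt{\mu(\lambda_T)},\,s\big).$$

The residual polynomial $p_s$ minimizes $\int p^2\lambda^{-1}d\mu+s^2p(\kappa)^2/\kappa$. Put $p_0=\chi_T/\chi_T(0)$ and write $p=p_0+q$ with $q(0)=0$. The cross term $\int p_0q\lambda^{-1}d\mu$ vanishes by orthogonality. Expanding $q$ in the $\chi_j$ gives

$$K:=\sup_{q\ne0}\frac{q(\kappa)^2}{\kappa\int q^2\lambda^{-1}d\mu}\le2\sum_{j\le T}\cosh^2(jh)\le Ce^{2hT}.$$

The optimal value $t=q(\kappa)$ minimizes $t^2/K+s^2(p_0(\kappa)+t)^2$. Hence $p_s(\kappa)=p_0(\kappa)/(1+Ks^2)$. Since $T$ is odd, the last coordinate of $\theta_T(A,b(s))$ equals

$$\frac s{2\kappa}\Big(1+\frac M{1+Ks^2}\Big),\qquad M=\frac{\cosh(hT)}{\cosh(\rho T)}\ge\tfrac12e^{(h-\rho)T}. \tag{12}$$

Let $S$ consist of $n$ copies of $(A,b(0))$, and replace one of them by $(A,b(1))$. This changes $s$ from 0 to $1/n$. Choose an odd $T\ge1$ within 1 of $(\log n)/h$. Then $K\le Cn^2$ and $M\gtrsim n^{1-\gamma}$. By (1) and (12), the stability is $\gtrsim n^{-\gamma}$. ∎

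### B.2 Upper bound in Theorem 6

The proof rests on the following inequality, which we establish after using it.

**Lemma 10.** *Let $\phi$ be a real polynomial such that $1/\phi(x)=\sum_ic_i/(x-\lambda_i)$, with distinct $\lambda_i\in[1,\kappa]$ and $\sum_i|c_i|\le\kappa^2$. Then $\|\phi\|_{[1,\kappa]}\le C|\phi(0)|^{1/\gamma}$, where $C$ depends only on $\kappa$.*

Join the two pairs in (4) by a line segment parametrized by $[0,1]$. The segment stays in $\mathcal L_\kappa$. Dots denote derivatives along it, and $\delta=\|\dot A\|+\|\dot b\|$. We will show that, wherever $r_T\ne0$,

$$\|\dot r_T\|\le C\delta\,\|r_T\|^{1-1/\gamma}. \tag{13}$$

**Lanczos polynomials.** Fix a point $(A,b)$ of the segment with $r_T\neq0$. The vectors $b,\dots,A^Tb$ are linearly independent, so the residual polynomial is smooth near this point. Gram–Schmidt gives orthonormal vectors $q_j=\phi_j(A)b$ for $0\le j\le T$. We have $r_j=q_j/\phi_j(0)$. Put $N_j=|\phi_j(0)|=1/\|r_j\|$.

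The matrix $J=(q_i^\top Aq_j)$ is tridiagonal with spectrum in $[1,\kappa]$. Write $\alpha_j=J_{jj}$, $\beta_j=J_{j-1,j}$ and $\beta_0=\|b\|$, so that $0<\beta_j\le\kappa$. Let $J_{[k,j)}$ be the principal submatrix on the indices $k,\dots,j-1$. Define the associated polynomials

$$\phi_{k,j}(x)=\frac{\det(xI-J_{[k,j)})}{\beta_k\cdots\beta_j},\qquad 0\le k\le j\le T,$$

where the empty determinant is 1. Then $\phi_{0,j}=\phi_j$. With $\phi_{k,k-1}=0$, these polynomials satisfy

$$\beta_{j+1}\phi_{k,j+1}=(x-\alpha_j)\phi_{k,j}-\beta_j\phi_{k,j-1}. \tag{14}$$

For $k<j$, Cramer's rule shows that $1/\phi_{k,j}(x)$ is $\beta_k\beta_j$ times the upper right entry of $(xI-J_{[k,j)})^{-1}$. By the spectral theorem and Cauchy–Schwarz, its residues have absolute sum at most $\kappa^2$. Lemma 10 gives

$$\|\phi_{k,j}(A)\|\le C|\phi_{k,j}(0)|^{1/\gamma}. \tag{15}$$

This also holds for $k=j$, because $\phi_{j,j}=1/\beta_j\ge1/\kappa$. For $1\le k\le j$, Cramer's rule further gives

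$$\frac{N_{k-1}|\phi_{k,j}(0)|}{N_j}=\frac{\det J_{[0,k-1)}\,\det J_{[k,j)}}{\det J_{[0,j)}}=\big(J_{[0,j)}^{-1}\big)_{k-1,k-1}\le1. \tag{16}$$

**Derivatives with fixed coefficients.** Let $y_j$ be the derivative of $\phi_j(A)b$ when the polynomial $\phi_j$ is held fixed. Then $y_{-1}=0$, $y_0=\dot b/\beta_0$, and

$$\beta_{j+1}y_{j+1}=(A-\alpha_jI)y_j-\beta_jy_{j-1}+\dot Aq_j .$$

By (14), the solution is

$$y_j=\phi_{0,j}(A)\dot b+\sum_{k=1}^j\phi_{k,j}(A)\dot Aq_{k-1}.$$

Using (15), (16) and then (11), we obtain

$$\|y_j\|\le C\delta N_j^{1/\gamma}\Big(1+\sum_{k=0}^{j-1}\|r_k\|^{1/\gamma}\Big)\le C\delta N_j^{1/\gamma}. \tag{17}$$

**Derivative of the residual.** At the fixed point, the residual polynomial is $p=\phi_T/\phi_T(0)$. Its derivative along the segment vanishes at $x=0$. We can therefore write $\dot p=\sum_{j<T}\eta_j(\phi_j-\phi_j(0)p)$, which gives

$$\dot r_T=\frac{y_T}{\phi_T(0)}+\sum_{j<T}\eta_j\big(q_j-\phi_j(0)r_T\big). \tag{18}$$

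For $j<T$ and the fixed polynomial $\phi_j$, the identity $\langle r_T,\phi_j(A)b\rangle=0$ holds along the whole segment. Differentiating it and using (18) yields

$$\eta_j=-\frac{\langle y_T,q_j\rangle}{\phi_T(0)}-\langle r_T,y_j\rangle .$$

By (11), $N_j\le Ce^{-\rho_\kappa(T-j)}N_T$. Bessel's inequality and (17) now give

$$\|\eta\|_2\le\frac1{N_T}\sum_{j\le T}\|y_j\|\le C\delta N_T^{1/\gamma-1}.$$

The sum in (18) has norm at most $\|\eta\|_2\big(1+\sum_{j<T}N_j/N_T\big)\le C\|\eta\|_2$. The first term of (18) is controlled by (17). This proves (13).

**Integration.** The residual is also continuous at its zeros. Indeed, if $p(A)b=0$ at some point for some $p\in\mathcal P_T$, then the bound $\|r_T\|\le\sqrt\kappa\,\|p(A)b\|$ applies at nearby points with the same $p$.

Thus $F=\|r_T\|^{1/\gamma-1}r_T$ is continuous on $[0,1]$. By (13), $\|\dot F\|\le C\delta$ wherever $F\ne0$. It follows that $\|F(1)-F(0)\|\le C\delta$; if $F$ has zeros, integrate from each endpoint to the nearest zero.

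The inverse map $v\mapsto\|v\|^{\gamma-1}v$ is $\gamma$-Hölder with a dimension-free constant. The two residuals therefore differ by at most $C\delta^\gamma$. Since $\theta_T=A^{-1}(b-r_T)$ and $\delta\le\kappa+1$, this proves (4). Neighboring samples have $\delta\le(\kappa+1)/n$, so (1) gives the stability bound. ∎

**Proof of Lemma 10.** If $\kappa\le2$, then $|x-\lambda|\le\lambda$ for all $x,\lambda\in[1,\kappa]$. Hence $|\phi(x)|\le|\phi(0)|$, as required.

Let $\kappa>2$. Take $a$ and $u$ as in (3), and put $\xi=\tanh u$, so that $\gamma=\xi/\sqrt a$. We first construct a probability measure $\tau$ on $[1,a]$ such that

$$\log\lambda\ \ge\ \gamma\log|\lambda-\kappa|+(1-\gamma)\int\log|\lambda-y|\,d\tau(y)\qquad\text{for all }\lambda\ge1. \tag{19}$$

Let $g$ be the Green function of the complement of $[1,a]$ in the Riemann sphere, extended by zero to $[1,a]$. Let $\omega_x$ be harmonic measure from $x$. The map $\zeta(x)=\sqrt{(x-a)/(x-1)}$ sends this domain onto the right half-plane, with

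$$\zeta(0)=\sqrt a,\qquad\zeta(\kappa)=\xi,\qquad\zeta(\infty)=1.$$

In the half-plane, the Green function of real points $0<s<t$ is $2\operatorname{artanh}(s/t)$. Hence $g(0,\infty)=\rho_a=\gamma h_a=\gamma g(\kappa,\infty)$.

Harmonic measure from $t>0$ has density $t/(\pi(t^2+v^2))$ at the point $iv$. Since $\xi^2<a$,

$$\frac{\sqrt a}{a+v^2}-\gamma\,\frac{\xi}{\xi^2+v^2}=\frac1{\sqrt a}\Big(\frac a{a+v^2}-\frac{\xi^2}{\xi^2+v^2}\Big)\ge0 .$$

So $\tau=(\omega_0-\gamma\omega_\kappa)/(1-\gamma)$ is a probability measure.

For $x\notin[1,a]$, the balayage identity (Saff and Totik, 1997, Section II.4) states that

$$\int\log|\lambda-y|\,d\omega_x(y)=\log|\lambda-x|+g(\lambda,x)-g(x,\infty).$$

Inequality (19) is trivial at $\lambda=\kappa$. For other $\lambda$, this identity reduces it to $g(\lambda,0)\le\gamma g(\lambda,\kappa)$. There are three cases.

- If $1\le\lambda\le a$, both sides vanish.
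- If $a<\lambda<\kappa$, then $\zeta=\zeta(\lambda)<\xi$. By convexity, $\operatorname{artanh}(\zeta/\sqrt a)=\operatorname{artanh}(\gamma\zeta/\xi)\le\gamma\operatorname{artanh}(\zeta/\xi)$.
- If $\lambda>\kappa$, then $\xi<\zeta<1$. Hence $g(\lambda,0)\le g(\infty,0)=\gamma g(\infty,\kappa)\le\gamma g(\lambda,\kappa)$.

This proves (19).

Now fix $x\in[1,\kappa]$. Apply (19) with $\lambda=\kappa\lambda_i/x$ for each zero $\lambda_i$ of $\phi$, and sum. The weights on the right add up to 1, so we may remove the scale factor and add the logarithm of the absolute leading coefficient on both sides. This gives

$$\log|\phi(0)|\ge\gamma\log|\phi(x)|+(1-\gamma)\int\log|\phi(xy/\kappa)|\,d\tau(y). \tag{20}$$

It remains to bound the integral below, independently of the degree. Boole's identity (Boole, 1857) states that for positive $c_i$ the set $\{y\in\mathbb R:|\sum_ic_i/(y-\lambda_i)|>t\}$ has length $2\sum_ic_i/t$. Separating the positive and negative residues shows that

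$$B_t=\{y:|\phi(xy/\kappa)|<1/t\}$$

has length at most $4\kappa^3/t$.

We have $\tau\le\omega_0/(1-\gamma)$, and $\omega_0$ has density $\sqrt a\big/\big(\pi y\sqrt{(y-1)(a-y)}\big)$. Hence $\tau(B_t)\le Ct^{-1/2}$, and

$$\int\log|\phi(xy/\kappa)|\,d\tau(y)\ge-\int_1^\infty\tau(B_t)\,\frac{dt}t\ge-C .$$

Substituting this into (20) proves the lemma. ∎

### B.3 Proof of Theorem 8

**Upper bound.** Let $\bar\theta=\theta_T(\mathbb EA_z,\mathbb Eb_z)$ and $\delta_S=\|A_S-\mathbb EA_z\|+\|b_S-\mathbb Eb_z\|$. The moment assumption gives $\mathbb E\delta_S^2\le C/n$. The function $R-R_S$ has mean zero at $\bar\theta$ and is $\delta_S$-Lipschitz on the unit ball. By (4) and Jensen's inequality,

$$|\mathcal E_{\rm gen}|\le C\,\mathbb E\delta_S^{1+\gamma}\le Cn^{-(1+\gamma)/2}.$$

**Lower bound.** With a fixed Hessian, $\mathcal E_{\rm gen}=\mathbb E\langle b_S-\mathbb Eb_z,\hat\theta_{S,T}\rangle$. For $\kappa\le2$, take $d=1$, $A_z=1$, and $b_z=\pm1$ with equal probability. This gives $\mathcal E_{\rm gen}=1/n$.

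For $\kappa>2$, let $P$ be uniform on the two points $(A,b(\pm1))$ of Appendix B.1. Choose an odd $T\ge1$ within 1 of $(\log n)/(2h)$, so that $K\le Cn$ and $M\gtrsim n^{(1-\gamma)/2}$.

Here $b_S=b(s)$, where $s$ is the average of $n$ independent signs. Thus $\mathbb Es^2=1/n$ and $\mathbb Es^4\le3/n^2$. By (12) and Cauchy–Schwarz,

$$\mathcal E_{\rm gen}\ge\frac M{4\kappa}\,\mathbb E\frac{s^2}{1+Ks^2}\ge\frac M{4\kappa}\cdot\frac{(\mathbb Es^2)^2}{\mathbb E[s^2(1+Ks^2)]}\ge\frac{M}{4\kappa(n+3K)}\gtrsim n^{-(1+\gamma)/2}. \qquad∎$$
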